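# NECESSARY COMPACTNESS IN THE OPTIMIZATION OF DISCRETE-TIME STOCHASTIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider finite horizon systems in which a control $y$ acts through a Borel output $q(s,y)\in[0,1]$, where $s$ is a shock. The reward is an upper semicontinuous, nondecreasing function of the outputs with an integrable majorant. We show that optimal policies exist for all such rewards, horizons, filtrations and laws if and only if the outputs are compact in probability, in a one-sided sense. If we only know that the probability of meeting $n$ random demands can be maximized under every joint law, then this compactness fails by at most $\log(n+1)/n$. We construct systems that attain this bound asymptotically. When $q$ is upper semicontinuous in the shock, solvability of the one-period problems already yields, for each law, a compact control space and upper semicontinuous data, up to null sets and dominated controls.

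*Mathematics Subject Classification*: 93E20, 90C39, 49J45, 46B50

*Key words*: existence of optimal policies, dynamic programming, compactness in probability, Simons' inequality, measurable selection

**1. Introduction.** Papageorgiou [11] obtains optimal policies for finite horizon stochastic systems with compact control sets and data that are upper semicontinuous (u.s.c.) for each value of the random parameter. These hypotheses make no reference to the law of the shocks or to the length of the horizon. We determine how far they can be weakened if the conclusion is to keep this uniformity. For this purpose we fix a Borel output function $q$ and consider all systems whose reward is a u.s.c., nondecreasing function of its values.

In Section 3 we show that the exact condition for existence is a one-sided compactness of the outputs in probability. Its necessity is already forced by "survival problems", in which one control must meet $n$ successive random demands. In Section 4 we show that no fixed $n$ forces it. The largest defect of compactness compatible with the solvability of all $n$-period survival problems is $(1+o(1))(\log n)/n$, and existence can break down for the first time at any prescribed $n\ge 2$. In Section 5 we return to hypotheses of the type used in [11]. In general they are strictly stronger than the exact condition. For outputs that are u.s.c. in the shock they are necessary, after a law-dependent change of the control space.

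Sufficient conditions for existence without convexity go back to Evstigneev [6]. More general ones were given by Pennanen-Perkkiö-Rásonyi [12] and by Jamneshan-Kupper-Zapata-García [10], whose method of measurable subsequences we adapt for the sufficiency part. The model for our converse is the theorem of James [9], which has quantitative and one-sided versions due to Cascales-Kalenda-Spurný [4] and Cascales-Orihuela-Pérez [5]. Those results deduce weak compactness from the attainment of linear functionals. Here relative weak compactness is automatic, and what has to be controlled is oscillation. The auxiliary independent sequence in Section 3 is in the spirit of the subsequence principle of Aldous [2]. Section 5 uses the technique of "weakly dense" sets of van Handel [8], which has its roots in Bourgain-Fremlin-Talagrand [3] and Adams-Nobel [1]. In [8] it produces two-sided brackets from a uniform law of large numbers. We use it to produce one-sided brackets from the existence of maximizers. To our knowledge, the necessity results and the sharp rate are new.

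**2. Preliminaries.** For a Polish space $X$, let $B(X)$ be its Borel σ-field and $L^0(\Sigma,X)$ the set of $\Sigma$-measurable maps into $X$. Measures on Polish spaces are Borel measures. A sub-σ-field is called complete if it contains all null sets. Conditional expectation is written $E^{\Sigma_k}$ and may take the value $-\infty$. For regular conditional distributions and the other standard probabilistic facts that we use, see Kallenberg [7]. We need two further results. For the first, see Wagner [14].

**Theorem 2.1 (Aumann).** *If $(\Omega,\Sigma,\mu)$ is a complete probability space, $X$ is Polish and $\Gamma:\Omega\to 2^X\setminus\{\emptyset\}$ has its graph in $\Sigma\times B(X)$, then $\Gamma$ has a $\Sigma$-measurable selector.*

**Theorem 2.2 (Simons [13]).** *If $\{\phi_m\}_{m\ge1}$ is a uniformly bounded sequence of real functions on a set $Y$, and $\sum_m a_m\phi_m$ attains its supremum on $Y$ whenever $a_m\ge0$ and $\sum_m a_m=1$, then*
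$$\sup_{y\in Y}\limsup_m\phi_m(y)\ \ge\ \inf\Big[\sup_Y\phi:\ \phi\in\operatorname{conv}\{\phi_m\}_{m\ge1}\Big].$$

Throughout, $S$ (the shocks) and $Y$ (the controls) are nonempty Polish spaces, and $q:S\times Y\to[0,1]$ is Borel. The topology of $Y$ serves only to define its Borel sets. Put
$$Z=S\times[0,1],\qquad C_y=\{(s,t)\in Z:\ t\le q(s,y)\}.$$
For a probability $\nu$ on $S$, let $\bar\nu$ be its product with Lebesgue measure on $[0,1]$. This is an atomless probability on $Z$. Set
$$\rho_\nu(y',y)=\int_S\big(q(s,y')-q(s,y)\big)^+d\nu(s)=\bar\nu(C_{y'}\setminus C_y).$$
The *defect of compactness* of $q$ is
$$\Delta(q)=\sup_{\nu}\ \sup_{\{y_j\}\subseteq Y}\ \inf_{y\in Y}\ \liminf_j\rho_\nu(y_j,y).$$

**3. The exact condition for existence.** Let $(\Omega,\Sigma,\mu)$ be a complete probability space with complete sub-σ-fields $\Sigma_0\subseteq\dots\subseteq\Sigma_N\subseteq\Sigma_{N+1}=\Sigma$. Let $\xi_i\in L^0(\Sigma,S)$, $i\ge1$, be the shocks. Write $\mathbb H=[0,1]^{\mathbb N}$ and $Q(\omega,y)=(q(\xi_i(\omega),y))_{i\ge1}\in\mathbb H$. We study the problem

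$$(1)\qquad\left|\ \begin{array}{l}\displaystyle J(u)=\int_\Omega W\big(\omega,Q(\omega,u_0(\omega)),\dots,Q(\omega,u_N(\omega))\big)\,d\mu(\omega)\to\sup=M\\[2mm] \text{s.t. } u_k\in L^0(\Sigma_k,Y),\quad k=0,\dots,N.\end{array}\right.$$

We will use two hypotheses.

$H(W)$: $W:\Omega\times\mathbb H^{N+1}\to[-\infty,\infty)$ is an integrand s.t.

- (a) $W$ is $\Sigma\times B(\mathbb H^{N+1})$-measurable,
- (b) $W(\omega,\cdot)$ is u.s.c., and nondecreasing for the coordinatewise order,
- (c) $W(\omega,\cdot)\le\varphi(\omega)$ $\mu$-a.e., for some integrable $\varphi$.

$H(q)$: for every probability $\nu$ on $S$ and every sequence $\{y_j\}\subseteq Y$, there is $y\in Y$ with $\liminf_j\rho_\nu(y_j,y)=0$.

Hypothesis $H(q)$ implies $\Delta(q)=0$. By dominated convergence, it holds if $Y$ is compact and every $q(s,\cdot)$ is u.s.c.

**Remark:** The control problems of [11, Section 4] are instances of (1). Embed their control spaces in $\mathbb H$. Let $R(\omega,u)$ be the total reward if the control sequence $u$ is feasible at $\omega$, and $-\infty$ otherwise. The feasible sequences form a nonempty compact set, so $R(\omega,\cdot)$ is u.s.c. on $\mathbb H^{N+1}$. Take $Y=\mathbb H$, $S=\mathbb N$, $\xi_i\equiv i$, $q(2i-1,y)=y_i$, $q(2i,y)=1-y_i$, and
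$$W(\omega,z)=\inf_{m\ge1}\sup_u\Big[R(\omega,u)-m\sum_{k,i}2^{-i}\big(q(i,u_k)-z_{k,i}\big)^+\Big].$$
Each supremum is measurable in $\omega$ by the projection theorem, and is continuous and nondecreasing in $z$. Hence $H(W)$ holds. If $z$ is the output vector of $u'$, the penalty vanishes only at $u=u'$, so $W(\omega,z)=R(\omega,u')$.

Our test problems are much simpler. A technique $y$ is chosen once. In period $i$ it yields the output $q(\xi_i,y)$, which has to cover a demand $\tau_i\in[0,1]$. If $\pi$ is the law of $(\xi_i,\tau_i)_{i\le n}$ on $Z^n$, the *survival problem* is

$$(2)\qquad \pi(C_y^{\,n})=\operatorname{Prob}\big[q(\xi_i,y)\ge\tau_i,\ i=1,\dots,n\big]\to\sup,\qquad y\in Y.$$

This is (1) with $N=0$, a trivial $\Sigma_0$, and $W(\omega,z)=\prod_{i\le n}\chi_{\{z_i\ge\tau_i(\omega)\}}$. It is also a multivalued system as in [11, Section 3]. The states are $(y,a)\in Y\times\{0,1\}$, the pair $(\xi_k,\tau_k)$ is revealed at time $k+1$, the terminal reward is $a$, and
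$$F_1\equiv Y\times\{1\},\qquad F_{k+1}(\omega,(y,a))=\{(y,b):\ b\le a\,\chi_{C_y}(\xi_k(\omega),\tau_k(\omega))\}.$$
The hypotheses of [11] hold when $Y$ is compact and every $q(s,\cdot)$ is u.s.c.

We say that $q$ has property $\mathrm{Opt}(n)$ if (2) has a solution for every probability $\pi$ on $Z^n$. Repeating the last coordinate shows that $\mathrm{Opt}(n+1)$ implies $\mathrm{Opt}(n)$.

We begin with sufficiency. For measurable maps $u^j,u:\Omega\to Y$, write $u^j\rightsquigarrow u$ if
$$\limsup_j q(\xi_i,u^j)\le q(\xi_i,u)\quad\mu\text{-a.e., for all } i.$$
For tuples of maps the relation is understood componentwise. A *$\Sigma_k$-subsequence* of $\{u^j\}$ is a sequence $\omega\to u^{j_p(\omega)}(\omega)$, where $j_1<j_2<\cdots$ are $\Sigma_k$-measurable indices. The relation $\rightsquigarrow$ passes to such subsequences.

**Proposition 3.1.** *If hypothesis $H(q)$ holds, then every sequence in $L^0(\Sigma_k,Y)$ has a $\Sigma_k$-subsequence with $u^{j_p}\rightsquigarrow u$ for some $u\in L^0(\Sigma_k,Y)$.*

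Proof. Let $P_i(\omega,\cdot)$ be a regular conditional distribution of $\xi_i$ given $\Sigma_k$, and let $\nu_\omega=\sum_i2^{-i}P_i(\omega,\cdot)$. The functions $d_j(\omega,y)=\rho_{\nu_\omega}(u^j(\omega),y)$ are $\Sigma_k\times B(Y)$-measurable. So the multifunction
$$\Gamma(\omega)=\{y:\liminf_jd_j(\omega,y)=0\}$$
has a measurable graph, and by $H(q)$ its values are nonempty. Let $u$ be a $\Sigma_k$-measurable selector (Theorem 2.1). Put $j_0=0$, and let $j_p(\omega)$ be the least $j>j_{p-1}(\omega)$ with $d_j(\omega,u(\omega))<2^{-p}$. Since $u^{j_p}$ and $u$ are $\Sigma_k$-measurable,
$$\sum_i2^{-i}\int_\Omega\big(q(\xi_i,u^{j_p})-q(\xi_i,u)\big)^+d\mu=\int_\Omega d_{j_p(\omega)}(\omega,u(\omega))\,d\mu\le2^{-p}.$$
Summing over $p$, we see that for each $i$ the integrand on the left tends to zero a.e.

Q.E.D.

For histories $x\in L^0(\Sigma_k,Y^k)$, which are empty when $k=0$, define the Bellman functions
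$$V_{N+1}(x)=W\big(\cdot,Q(\cdot,x_0),\dots,Q(\cdot,x_N)\big),$$
$$V_k(x)=\operatorname{ess\,sup}\big[E^{\Sigma_k}V_{k+1}(x,u):\ u\in L^0(\Sigma_k,Y)\big],\qquad k=N,\dots,0.$$

**Proposition 3.2.** *If hypotheses $H(q)$ and $H(W)$ hold, then (1) has an optimal policy. If also $M>-\infty$, then a policy is optimal if and only if*
$$(3)\qquad V_k(u_0,\dots,u_{k-1})=E^{\Sigma_k}V_{k+1}(u_0,\dots,u_k)\quad\mu\text{-a.e.},\quad k=0,\dots,N.$$

Proof. Subtracting $\varphi$, we may assume $W\le0$. We prove the following by backward induction:

- (i) if $x=x'$ on $A\in\Sigma_k$, then $V_k(x)=V_k(x')$ a.e. on $A$;
- (ii) if $x^j\rightsquigarrow x$, then $\limsup_jV_k(x^j)\le V_k(x)$ a.e.;
- (iii) for $k\le N$, the essential supremum defining $V_k(x)$ is attained.

For $k=N+1$, (i) is clear. If $\limsup_j z^j\le z$ coordinatewise, then $z^j\vee z\to z$ and $W(\omega,z^j)\le W(\omega,z^j\vee z)$. Upper semicontinuity now gives (ii).

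Assume (i) and (ii) for $k+1$. For $\Sigma_k$-measurable $(x,u)$, put $G(x,u)=E^{\Sigma_k}V_{k+1}(x,u)$. Then $G$ has property (i), and hence so does $V_k$. By the conditional Fatou lemma, $G$ also has property (ii).

Let $x^j\rightsquigarrow x$ in $L^0(\Sigma_k,Y^k)$, and let $u^j\in L^0(\Sigma_k,Y)$ be arbitrary. Choose $\Sigma_k$-measurable indices along which $G(x^j,u^j)$ converges to its upper limit, and refine them by Proposition 3.1. By (i), $G(x^{j_p},u^{j_p})=G(x^j,u^j)$ a.e. on $\{j_p=j\}$. So property (ii) of $G$ gives $u\in L^0(\Sigma_k,Y)$ with
$$(4)\qquad\limsup_jG(x^j,u^j)\le G(x,u)\quad\mu\text{-a.e.}$$
Controls can be pasted along sets of $\Sigma_k$, so the family $\{G(x,u)\}_u$ is directed upwards. Hence $G(x,u^j)\uparrow V_k(x)$ for some sequence $\{u^j\}$, and (4) with $x^j=x$ gives (iii). Applying (4) with $u^j$ a maximizer for $x^j$ gives (ii).

Every policy satisfies (3) with "$\ge$" in place of equality. Therefore $J(u)\le\int V_0\,d\mu$. By (iii) we can choose $u_0,u_1,\dots,u_N$ in turn so that (3) holds. Thus $M=\int V_0\,d\mu$, and this value is attained. If it is finite, then $J(u)=M$ exactly when all the inequalities are equalities a.e.

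Q.E.D.

The next proposition is the main step towards the converse. We build laws under which any fixed control faces nearly independent shocks, while the late terms of a given sequence of controls succeed in all periods simultaneously.

**Proposition 3.3.** *If $q$ has property $\mathrm{Opt}(n)$, $\nu$ is a probability on $S$ and $\chi_{C_{y_j}}\to g$ weakly in $L^2(\bar\nu)$, then*
$$\min_{y\in Y}\int_{Z\setminus C_y}g\,d\bar\nu\ \le\ \frac{\log(n+1)}n,$$
*and the minimum is attained.*

Proof. We may take $g$ Borel with $0\le g\le1$. Let $a=\int g\,d\bar\nu$. The case $a=0$ is trivial, so let $a>0$ and define the atomless probability $d\lambda=a^{-1}g\,d\bar\nu$. For Borel sets $A$ and for $t\ge0$,
$$(5)\qquad\lambda(C_{y_j}\cap A)\to\int_Ag\,d\lambda,\qquad\qquad\lambda(g\le t)\le t/a.$$
Fix an integer $r\ge1$ and put $h=\lceil rg\rceil-1$. Then $h\in\{0,\dots,r-1\}$ $\lambda$-a.e. and $h<rg$. For integers $i$, we have $h\ge i$ exactly when $g>i/r$.

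We construct indices $j_1<j_2<\cdots$ and Borel maps $\theta_p:Z\to\{1,\dots,r\}$ such that, under $\lambda$, each $\theta_p$ is uniformly distributed, the variables $h,\theta_1,\theta_2,\dots$ are independent, and
$$(6)\qquad\{\theta_p\le h\}\subseteq C_{y_{j_p}}\quad\lambda\text{-a.e.}$$
Given $\theta_1,\dots,\theta_{p-1}$, consider the finitely many cells $A$ of positive measure in the partition generated by these maps and $h$. Let $h_A$ be the value of $h$ on $A$. By (5) and $h<rg$, there is $j_p>j_{p-1}$ with
$$\lambda(C_{y_{j_p}}\cap A)>\frac{h_A}{r}\lambda(A)\quad\text{for all these cells.}$$
Since $\lambda$ is atomless, we can cut each $A$ into $r$ pieces of equal measure, of which the first $h_A$ lie in $C_{y_{j_p}}$. Let $\theta_p$ be the number of the piece, and let $\theta_p=r$ on the null cells. This completes the construction.

Let $\mathcal T_m=\sigma(\theta_p:p\ge m)$, and let $\lambda_m(z,\cdot)$ be a regular conditional probability of $\lambda$ given $\mathcal T_m$. Define
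$$\pi_m=\int_Z\lambda_m(z,\cdot)^{\otimes n}\,d\lambda(z),\qquad\phi_m(y)=\pi_m(C_y^{\,n})=\int_Z\lambda(C_y\mid\mathcal T_m)^n\,d\lambda.$$
By the reverse martingale theorem and Kolmogorov's zero-one law,
$$(7)\qquad\lim_m\phi_m(y)=\lambda(C_y)^n\quad\text{for every }y\in Y.$$

On the other hand, let $p\ge m$. The variable $h$ is independent of $\mathcal T_m$, while $\theta_p$ is $\mathcal T_m$-measurable. So on $\{\theta_p=i\}$, (6) and (5) give
$$\lambda(C_{y_{j_p}}\mid\mathcal T_m)\ge\lambda(h\ge i)\ge\Big(1-\frac i{ra}\Big)^+.$$
Consequently
$$\phi_m(y_{j_p})\ \ge\ c_r:=\frac1r\sum_{i=1}^r\Big[\Big(1-\frac i{ra}\Big)^+\Big]^n\qquad\text{for all } p\ge m.$$
Taking $p$ large, we see that every finite convex combination of the $\phi_m$ has supremum at least $c_r$. Every countable convex combination is the criterion of (2) for the corresponding mixture of the $\pi_m$, so it attains its supremum. Theorem 2.2 and (7) yield $\sup_y\lambda(C_y)^n\ge c_r$. Letting $r\to\infty$, we get
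$$\sup_y\lambda(C_y)^n\ge\int_0^a(1-t/a)^n\,dt=\frac a{n+1}.$$

By $\mathrm{Opt}(1)$, some $y$ maximizes $\lambda(C_y)$. This $y$ attains the minimum in the statement, and
$$\int_{Z\setminus C_y}g\,d\bar\nu=a\big(1-\lambda(C_y)\big)\le a-a^{1+1/n}(n+1)^{-1/n}.$$
The right side is nondecreasing in $a\in(0,1]$, because $(1+1/n)^n\le n+1$. Hence it is at most $1-(n+1)^{-1/n}\le\log(n+1)/n$.

Q.E.D.

We can now prove the main result of this section.

**Theorem 3.1.** *If $q$ has property $\mathrm{Opt}(n)$, then $\Delta(q)\le\log(n+1)/n$. Moreover, for any Borel $q$ the following are equivalent:*

- *(a) hypothesis $H(q)$ holds;*
- *(b) problem (1) has an optimal policy for every horizon, filtered probability space, sequence of shocks and integrand satisfying $H(W)$;*
- *(c) $q$ has property $\mathrm{Opt}(n)$ for every $n$.*

Proof. Given $\nu$ and $\{y_j\}$, pass to a subsequence along which $\chi_{C_{y_j}}$ converges weakly in $L^2(\bar\nu)$, say to $g$. Along it,
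$$\rho_\nu(y_j,y)\to\int_{Z\setminus C_y}g\,d\bar\nu\quad\text{for every } y.$$
So Proposition 3.3 gives the bound on $\Delta(q)$. Under (c), the minimum in that proposition is zero, which is (a). Proposition 3.2 shows that (a) implies (b). Finally, (b) implies (c) because (2) is a special case of (1).

Q.E.D.

**Remark:** The proof of necessity uses only mixtures of i.i.d. laws. The i.i.d. laws themselves would not be enough. For them (2) reduces to the case $n=1$, and $\mathrm{Opt}(1)$ does not imply $H(q)$ by Theorem 4.2 below.

**4. Sharpness for a bounded number of periods.** Our examples are built from the following data:

- a finite set $I$ with positive weights $w_i$ of sum one;
- numbers $g_i\in(0,1)$, $i\in I$;
- a random subset $\mathbf B$ of $I$, whose set of possible values we denote by $\mathcal B$.

Let $S=I\times\{0,1\}^{\mathbb N}$. Let $\nu_0$ be the law of $(i,b)$, where $i$ is drawn with probability $w_i$ and, given $i$, the bits $b_j$ are independent with mean $g_i$. Put $A_j=\{(i,b):b_j=1\}$. We identify $B\subseteq I$ with $B\times\{0,1\}^{\mathbb N}$, and regard $g$ as a function on $S$.

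A control is a pair $(A,D)$, where $A\in\{A_j\}_{j\ge1}\cup\mathcal B$ and $D$ is a σ-compact $\nu_0$-null set. Its output is
$$q(\cdot,(A,D))=\chi_{A\cup D}.$$
To obtain a Polish control space, we code $D$ by a sequence of compact null sets with union $D$. The compact null sets form a $G_\delta$ in the hyperspace of $S$, since $K\to\nu_0(K)$ is u.s.c. The relation $s\in K$ is closed, so $q$ is Borel.

**Proposition 4.1.** *If $q$ is as above, then*
$$(8)\qquad\Delta(q)\ge\min\Big\{\sum_{i\in I}w_ig_i(1-g_i),\ \min_{B\in\mathcal B}\sum_{i\notin B}w_ig_i\Big\}.$$
*If in addition*
$$(9)\qquad\operatorname{Prob}(T\subseteq\mathbf B)\ge\min_{i\in T}g_i\quad\text{whenever } T\subseteq I,\ 1\le|T|\le n,$$
*then $q$ has property $\mathrm{Opt}(n)$.*

Proof. For $\psi\in L^1(\nu_0)$ we have
$$(10)\qquad\int_{A_j}\psi\,d\nu_0\to\int_S\psi g\,d\nu_0.$$
Indeed, this is clear if $\psi$ depends on finitely many coordinates, and such functions are dense. For $y_j=(A_j,\emptyset)$ it follows that $\rho_{\nu_0}(y_j,(A,D))\to\int_{S\setminus A}g\,d\nu_0$. Evaluating the limit for $A=A_k$ and for $A\in\mathcal B$ gives (8).

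Now assume (9), and let $(\xi_l,\tau_l)_{l\le n}$ be the coordinates on $(Z^n,\pi)$. By inner regularity, there is a σ-compact $\nu_0$-null set $D_0$ carrying the $\nu_0$-singular parts of the laws of all the $\xi_l$. For any null set $D$ we have $\pi(\xi_l\in D\setminus D_0)=0$. So it suffices to consider controls of the form $(A,D_0)$.

Call the index $l$ *active* if $\tau_l>0$ and $\xi_l\notin D_0$. The value $p(A)$ of the control $(A,D_0)$ is the probability that $\xi_l\in A$ for all active $l$. Let $F$ be the event that some index is active. On $F$, let $\xi^*$ be the first active shock at which $g$ is smallest. By the choice of $D_0$, the measure $\pi(F\cap\{\xi^*\in\cdot\})$ is absolutely continuous with respect to $\nu_0$. Using (10) and then (9), we obtain
$$\limsup_jp(A_j)\le1-\pi(F)+\int_Fg(\xi^*)\,d\pi\le\sum_{B\in\mathcal B}\operatorname{Prob}(\mathbf B=B)\,p(B)\le\max_{B\in\mathcal B}p(B).$$
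Thus the supremum of $p$ is either attained in the finite family $\mathcal B$, or it exceeds $\limsup_jp(A_j)$. In the latter case it is attained at some $A_j$.

Q.E.D.

Let $\Delta_n$ be the supremum of $\Delta(q)$ over all $S$, $Y$ and Borel $q$ with property $\mathrm{Opt}(n)$.

**Theorem 4.1.** *We have $\displaystyle\lim_{n\to\infty}\frac{n\,\Delta_n}{\log n}=1$. The same holds if only $\{0,1\}$-valued outputs are allowed.*

Proof. The upper bound is part of Theorem 3.1. For the lower bound, fix $\varepsilon\in(0,1)$, let $n$ be large and put
$$m=n^2,\qquad r=\lfloor(1-\varepsilon)n\log n\rfloor,\qquad d=r/m.$$
Take $I=\{0,1,\dots,m\}$, with
$$w_0=\varepsilon,\quad g_0=d/\varepsilon,\qquad\quad w_i=(1-\varepsilon)/m,\quad g_i=1-\varepsilon\quad(1\le i\le m).$$
With probability $1-\varepsilon$, let $\mathbf B=\{1,\dots,m\}$. With probability $\varepsilon$, let $\mathbf B=I\setminus R$, where $R$ is a uniformly chosen $r$-element subset of $\{1,\dots,m\}$.

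We check (9). If $0\notin T$, then $\operatorname{Prob}(T\subseteq\mathbf B)\ge1-\varepsilon$. If $0\in T$ and $|T|\le n$, then
$$\operatorname{Prob}(T\subseteq\mathbf B)\ge\varepsilon\Big(1-\frac r{m-n}\Big)^n=\varepsilon\,n^{-(1-\varepsilon)+o(1)}.$$
For large $n$ this exceeds $g_0$, since $g_0\le(\log n)/(\varepsilon n)$. So $q$ has property $\mathrm{Opt}(n)$.

The first sum in (8) is at least $\varepsilon(1-\varepsilon)^2$. The second equals $d$ for $B=\{1,\dots,m\}$, and $(1-\varepsilon)^2d$ for $B=I\setminus R$. Hence $\Delta(q)\ge(1-\varepsilon)^2d$ for large $n$, and
$$\liminf_n\frac{n\,\Delta_n}{\log n}\ge(1-\varepsilon)^3.$$
It remains to let $\varepsilon\downarrow0$.

Q.E.D.

The same construction separates any two consecutive horizons.

**Theorem 4.2.** *If $n\ge1$, then there is a $\{0,1\}$-valued Borel output that has property $\mathrm{Opt}(n)$ but not $\mathrm{Opt}(n+1)$.*

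Proof. Take $I=\{1,\dots,n+1\}$ and $w_i=g_i=\delta=1/(n+1)$. Let $\mathbf B$ be the complement of a uniformly chosen point. Then (9) holds, which gives $\mathrm{Opt}(n)$.

For $l=1,\dots,n+1$, let $\tau_l=1$ and $\xi_l=(l,b^l)$, with the bits drawn independently for different $j$ as follows. With probability $1-2^{-j}$, the bits $b^1_j,\dots,b^{n+1}_j$ all equal a single bit of mean $\delta$. Otherwise they are independent bits of mean $\delta$.

The law of each $\xi_l$ is absolutely continuous with respect to $\nu_0$, so the sets $D$ have no effect. Every $B\in\mathcal B$ has survival probability $0$. The set $A_j$ has survival probability $\delta-2^{-j}(\delta-\delta^{n+1})$. The supremum is $\delta$, and it is not attained.

Q.E.D.

**5. Compact control spaces and pointwise semicontinuity.** Existence of optimal policies cannot imply the hypotheses of [11] literally, since it is unaffected by a Borel relabelling of the controls or by the addition of dominated ones. We therefore ask for these hypotheses up to such changes.

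A *compact model* of $q$ under a probability $\nu$ on $S$ consists of a compact metric space $K$ and a Borel function $\hat q:S\times K\to[0,1]$, with every $\hat q(s,\cdot)$ u.s.c., s.t.

- (α) for every $y\in Y$ there is $\kappa\in K$ with $q(\cdot,y)\le\hat q(\cdot,\kappa)$ $\nu$-a.e.,
- (β) for every $\kappa\in K$ there is $y\in Y$ with $\hat q(\cdot,\kappa)\le q(\cdot,y)$ $\nu$-a.e.

Fix $\nu$. For nonempty $U\subseteq Y$, let $b_U:S\to[0,1]$ be a Borel version of the $\nu$-essential supremum of $\{q(\cdot,y):y\in U\}$. Put $B_U=\{(s,t)\in Z:t\le b_U(s)\}$. Up to $\bar\nu$-null sets, $B_U$ contains each $C_y$ with $y\in U$, and is the union of countably many of them. Call $U$ *$\varepsilon$-small* if $\bar\nu(B_U\setminus C_y)<\varepsilon$ for some $y\in Y$. Nonempty subsets of $\varepsilon$-small sets are $\varepsilon$-small.

**Proposition 5.1.** *If every $q(\cdot,y)$ is u.s.c., and (2) with $n=1$ has a solution for every law concentrated on a countable set, then:*

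- *(i) a set $D\subseteq Z$ lies in some $C_y$, provided each of its finite subsets does;*
- *(ii) for every $\nu$ and $\varepsilon>0$, $Y$ is a finite union of $\varepsilon$-small sets.*

Proof. (i) We may assume $D\ne\emptyset$. Let $\pi$ be concentrated on a countable dense subset of $D$ and charge each of its points. Then $\sup_y\pi(C_y)=1$. For a maximizer $y$, the closed set $C_y$ contains this dense subset, and hence contains $D$.

(ii) Suppose not. Then the complements of the $\varepsilon$-small sets have the finite intersection property. So there is an ultrafilter $\mathcal U$ on $Y$ with no $\varepsilon$-small member. Choose $U_1\supseteq U_2\supseteq\cdots$ in $\mathcal U$ with
$$\bar\nu(B_{U_m})\to\inf_{U\in\mathcal U}\bar\nu(B_U),$$
and put $G=\bigcap_mB_{U_m}$. Then $\bar\nu(G)$ equals this infimum. For $U\in\mathcal U$ we have $\bar\nu(B_U\cap B_{U_m})\ge\bar\nu(B_{U\cap U_m})\ge\bar\nu(G)$. Letting $m\to\infty$ shows that $G\subseteq B_U$ a.e. It follows that
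$$(11)\qquad\{y:\bar\nu(A\cap C_y)>0\}\in\mathcal U\quad\text{for every Borel } A\subseteq G\text{ with }\bar\nu(A)>0.$$
Indeed, otherwise the complementary set $U$ would belong to $\mathcal U$ and satisfy $\bar\nu(A\cap B_U)=0$.

We claim that $\bar\nu(G\setminus C_y)=0$ for some $y$. This is trivial if $G$ is null. Otherwise, let $O_1,O_2,\dots$ list the members of a countable base of $Z$ that meet $G$ in positive measure. Choose compact sets $L_i\subseteq O_i\cap G$ of positive measure. Finite intersections of members of $\mathcal U$ are nonempty, so by (11) we can choose $y_1,y_2,\dots$ in turn with
$$\bar\nu(L_i\cap C_{y_i}\cap C_{y_{i+1}}\cap\dots\cap C_{y_m})>0\quad\text{for all } i\le m.$$
These sets are compact, so there are points $z_i\in L_i\cap\bigcap_{m\ge i}C_{y_m}$. Now $\{z_1,\dots,z_m\}\subseteq C_{y_m}$, and by (i) some $C_y$ contains every $z_i$. The open set $Z\setminus C_y$ then contains no $O_i$. Hence it is a countable union of basic sets that meet $G$ in measure zero, which proves the claim.

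Therefore $\bar\nu(B_{U_m}\setminus C_y)\to0$. So $U_m$ is $\varepsilon$-small for large $m$, a contradiction.

Q.E.D.

**Theorem 5.1.** *If every $q(\cdot,y)$ is u.s.c. on $S$, then conditions (a)–(c) of Theorem 3.1 are also equivalent to each of the following:*

- *(d) problem (2) with $n=1$ has a solution for every law concentrated on a countable set;*
- *(e) $q$ has a compact model under every probability $\nu$ on $S$.*

Proof. Clearly (c) implies (d).

(d) ⇒ (e). By Proposition 5.1, for each $m$ there is a finite partition $\mathcal P_m$ of $Y$ into $2^{-m}$-small sets. Give each $\mathcal P_m$ the discrete topology, and put
$$K=\prod_m\mathcal P_m,\qquad\hat q(s,\kappa)=\inf_mb_{\kappa_m}(s).$$
The space $K$ is compact and metrizable. The function $\hat q$ is Borel, and $\hat q(s,\cdot)$ is an infimum of continuous functions, hence u.s.c. To get (α), let $\kappa_m$ be the cell containing $y$.

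For (β), fix $\kappa$. The hypograph of $\hat q(\cdot,\kappa)$ in $Z$ is $G=\bigcap_mB_{\kappa_m}$. Choose $y_m$ with $\bar\nu(G\setminus C_{y_m})<2^{-m}$. By the Borel-Cantelli lemma, $G\subseteq D:=\liminf_mC_{y_m}$ a.e. Each finite subset of $D$ lies in some $C_{y_m}$. So $D\subseteq C_y$ for some $y$, by Proposition 5.1(i), and (β) follows.

(e) ⇒ (a). Given $\nu$ and $\{y_j\}$, choose $\kappa_j$ by (α) and pass to a subsequence with $\kappa_j\to\kappa$. Choose $y$ for $\kappa$ by (β). Then $\limsup_jq(\cdot,y_j)\le\hat q(\cdot,\kappa)\le q(\cdot,y)$ $\nu$-a.e. By dominated convergence, $\rho_\nu(y_j,y)\to0$.

Q.E.D.

By Theorem 4.2, (d) does not imply (a) for general Borel outputs. Our first example shows that for such outputs (a) does not imply (e) either. So $H(q)$ is strictly weaker than compactness with pointwise semicontinuity, even after a change of the control space.

**Example 5.1.** Let $S=\{0,1\}^{\mathbb N}$, and let $\nu_0$ make the events $A_j=\{b_j=1\}$ independent with $\nu_0(A_j)=1/(j+1)$. The controls are the pairs $(A_j,D)$, with $D$ a σ-compact null set coded as in Section 4. The outputs are $\chi_{A_j\cup D}$.

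To check $H(q)$, let $\nu=\nu_a+\nu_s$ be the Lebesgue decomposition with respect to $\nu_0$, and let $D_0$ be a σ-compact null set carrying $\nu_s$. Consider a sequence $y_p=(A_{j_p},D_p)$. If some index $j$ occurs infinitely often, then $\rho_\nu(y_p,(A_j,D_0))=0$ infinitely often. Otherwise $j_p\to\infty$, and $\rho_\nu(y_p,(A_1,D_0))\le\nu_a(A_{j_p})\to0$.

Suppose there were a compact model under $\nu_0$. By (α), choose $\kappa_j$ with $\hat q(\cdot,\kappa_j)=1$ a.e. on $A_j$. By compactness, some $\kappa\in K$ satisfies $\sum_{j:\kappa_j\in O}\nu_0(A_j)=\infty$ for each of its neighbourhoods $O$. Apply the second Borel-Cantelli lemma to a countable base at $\kappa$. For almost every $s$, each neighbourhood of $\kappa$ then contains a point where $\hat q(s,\cdot)=1$. By upper semicontinuity, $\hat q(\cdot,\kappa)=1$ a.e. This contradicts (β), since every output has $\nu_0$-integral at most $1/2$.

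Finally, the model in Theorem 5.1 must be allowed to depend on the law.

**Example 5.2.** Let $S=\mathbb R$, let $Y=\mathbb R\times\mathbb Q$ with $\mathbb Q$ discrete, and let $q(\cdot,(x,r))=\chi_{\{x,x+r\}}$. These outputs are u.s.c. in the shock. Condition (d) asks us to maximize the mass of $\{x,x+r\}$ under a finite discrete measure on $\mathbb R$. Within each coset of $\mathbb Q$ the best choice is its two heaviest points. The resulting values are summable over the cosets, so one of them is largest. Hence (d) holds.

Suppose one pair $(K,\hat q)$ were a model under every $\nu$, and put $K_s=\{\kappa:\hat q(s,\kappa)=1\}$. Laws with at most two atoms show that $K_s\cap K_t\ne\emptyset$ exactly when $s-t\in\mathbb Q$. The multifunction $s\to K_s$ has nonempty compact values and a Borel graph, so it is Lebesgue measurable. By Lusin's theorem, it is continuous on a compact set $L$ of positive measure. Then $\{(s,t)\in L^2:s-t\in\mathbb Q\}$ is compact, and so is its image $(L-L)\cap\mathbb Q$ under subtraction. This is impossible, because $L-L$ contains an interval by the theorem of Steinhaus.
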